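\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LC}{\mathcal{S}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\step}[1]{\paragraph{\mdseries\itshape #1}}

\title{Latent block graphs behind a given tail:\\ classification, non-uniqueness and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
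The H\"usler--Reiss tail of a Markov random field on a given block graph is identifiable from the observed variables if every latent node lies in at least three cliques. We ask what remains identifiable when the graph is not given. Without parametric assumptions, we classify all such latent models that share an observed, asymptotically dependent tail. The tail determines finitely many candidate latent variables, but these need not fit into one model. The sets of candidates that do fit form a simplicial complex, and each face determines its model. If the tail comes from a latent tree, the complex is a full simplex. For block graphs, every simplicial complex on $n\ge2$ vertices occurs with $2n$ observed variables, and this number is optimal.

For H\"usler--Reiss tails, the complexes that occur are exactly those formed by the positive semi-definite principal submatrices of a symmetric matrix. Hence there can be exponentially many sparsest latent models, and finding one is NP-hard. Within the model of a given graph, ambiguity occurs on an open set of parameters if and only if some latent node lies in a maximal clique of size three.
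\end{abstract}

{\small\noindent\textbf{\textit{Keywords ---}} block graph; latent variable; identifiability; multivariate extremes; H\"usler--Reiss distribution; simplicial complex}

\section{Introduction}

Joint extremes are often driven by quantities that nobody measures, such as the discharge at an ungauged confluence or a factor common to several financial losses. A graphical model accommodates them as latent nodes. One would like to interpret such a node, and to predict its value during an extreme event. This presupposes that the observed variables do not equally support another model in which the node is absent or behaves differently.

Trees and block graphs are the graphs on which tail dependence is best understood. Given a large value at one node, a Markov tree behaves like a multiplicative random walk \citep{segers2020}. \citet{asenova2023} proved the same for block graphs, where increments within a clique may be dependent. They also showed that H\"usler--Reiss cliques produce a H\"usler--Reiss limit whose parameters are sums along shortest paths, and that this limit is an extremal graphical model in the sense of \citet{engelke2020}. Graphical models in which only some variables are large at a time are developed in \citet{engelke2022inf} and \citet{mourahib2026}.

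When the graph is known, the H\"usler--Reiss parameters are identifiable if and only if every latent node belongs to at least three cliques. This is due to \citet{asenova2021} for trees and to \citet[Proposition~4.6]{asenova2023} for block graphs. When the graph is unknown, \citet{engelke2022tree} recover fully observed trees, and \citet{engelke2024} recover latent H\"usler--Reiss models from a sparse plus low-rank decomposition, under conditions that make it identifiable. For classical latent trees, latent degrees of at least three also make the tree itself unique \citep{buneman1971,choi2011}.

We ask for the list of \emph{all} latent block graph models that satisfy the three-clique criterion and produce a given observed tail. We call these models the explanations of the tail. Omitting a latent node from an explanation gives another one. The analogy with trees therefore suggests that there is one richest explanation, from which all others arise by omission.

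Half of this is true. By Proposition~\ref{prop:tree} and Theorem~\ref{thm:main}, the tail determines a finite set of candidate latent variables, their joint laws with the observed variables, and their positions. Every explanation draws its latent nodes from this set and its law is determined by the ones it draws. No densities or parametric assumptions are needed, and increments may have atoms at zero. The other half fails as badly as it can. The sets of candidates that occur together form a simplicial complex, and by Theorem~\ref{thm:univ} \emph{every} simplicial complex arises. For instance, a tail can have $n$ candidates of which any $n-1$ fit into one block graph, while all $n$ do not.

The phenomenon is present within the H\"usler--Reiss family, already with four observed variables. Theorem~\ref{thm:hr} determines the complexes that occur in this family. It follows that finding an explanation with the fewest edges is NP-hard, even if the tail is known exactly (Corollary~\ref{cor:hard}). Proposition~\ref{prop:generic} tells from the graph alone whether the ambiguity is confined to a null set of parameters.

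Several of our tools have predecessors. Laplace transforms on the simplex are used for max-stable laws in \citet{kabluchko2009}. Lemma~\ref{lem:kot} is a version of the lemma of \citet{kotlarski1967}. The analysis of crossing splits follows the pattern of \citet{cunningham1980}, and the compatibility condition it yields is the one of \citet{dress2016}. The closest relative of our classification is the theory of block realizations of finite metrics \citep{dress2008,dress2010}. There, all virtual cut points fit into one block graph. Here they need not, because each clique must carry a probability law. Finally, Theorem~\ref{thm:univ} is an analogue of a theorem on incompatible quantum measurements by \citet{kunjwal2014}, from whom we take the idea of treating each minimal non-face separately.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the classification and shows that all complexes occur. Section~\ref{sec:hr} treats H\"usler--Reiss tails, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:prelim}--\ref{app:hr}.

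\section{Preliminaries}\label{sec:prelim}

\subsection{Block graphs}

Graphs are finite, undirected and connected, and clique means maximal clique. A block graph is a graph whose biconnected components are complete. The \emph{branches} of a graph at a node $c$ are the node sets of the components left after deleting $c$. We say that $c$ separates two nodes if they lie in different branches. In a block graph, two nodes are non-adjacent if and only if some node separates them. The number of branches at $c$ is the \emph{clique degree} of $c$, the number of cliques containing it. For a clique $C$ and a node $v$, the \emph{gate} $g_C(v)$ is the unique node of $C$ nearest to $v$. We omit braces around singletons in expressions such as $V\setminus c$.

Throughout, $U$ is a set of at least three \emph{observed} nodes, and all other nodes are \emph{latent}. A block graph on $V\supseteq U$ is \emph{admissible} if every latent node has clique degree at least three. Every branch at every node $c$ then contains an observed node, because a node of the branch farthest from $c$ has clique degree one.

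\subsection{Tail laws and cumulant functions}

A \emph{tail law} on $V$ is a measure on $[0,\infty)^V\setminus\{0\}$ of the form
\[
\mu=\int_0^\infty \P(rW\in\,\cdot\,)\,r^{-2}\,\diff r,
\]
where the \emph{generator} $W$ is a non-negative random vector with $\E[W_v]=1$ for all $v$ and $\P(\min_vW_v>0)>0$. These are the exponent measures of max-stable distributions with unit-Fr\'echet margins under which all variables can be large together. The margin $\mu_J$ is generated by $(W_v,v\in J)$. Two distinct nodes $v,w$ are \emph{twins} if $W_v=W_w$ almost surely.

For $x\in[0,\infty)^V$, put $|x|=\sum_vx_v$, and let $x_B$ be $x$ with the coordinates outside $B$ set to zero. Let $D_V=\{z\ge0:|z|=1\}$ be the simplex, with vertices $e_v$. We regard $D_J$ as a face of $D_V$ if $J\subseteq V$. Let $\F_V$ be the space of bounded functions on $D_V$ that vanish at the vertices. With $0^0=1$, the \emph{cumulant function} of $\mu$ is
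\[
K_\mu(z)=\ln\E\Big[\prod_vW_v^{z_v}\Big]=\ln\mu\Big\{x:\prod_vx_v^{z_v}>1\Big\},\qquad z\in D_V.
\]
It belongs to $\F_V$ since $\min_vW_v\le\prod_vW_v^{z_v}\le\sum_vz_vW_v$, and its restriction to $D_J$ is the cumulant function of $\mu_J$. To any $F\in\F_V$ we attach the numbers
\[
d_{vw}=-2F\big(\tfrac12e_v+\tfrac12e_w\big).
\]
For a cumulant function and $v\ne w$, the Cauchy--Schwarz inequality gives $d_{vw}\ge0$, with equality exactly for twins.

A \emph{H\"usler--Reiss} law is generated by $W_v=e^{\xi_v}/\E[e^{\xi_v}]$ with $\xi$ Gaussian. Its cumulant function is
\begin{equation}\label{eq:hr}
K_\mu(z)=-z^\top\Delta z,\qquad \Delta=(d_{vw}),\quad 4d_{vw}=\operatorname{var}(\xi_v-\xi_w).
\end{equation}
Thus $d_{vw}$ is the parameter $\delta^2_{vw}$ of \citet{asenova2023}. For a symmetric $\Delta$ with zero diagonal, $-z^\top\Delta z$ is a cumulant function if and only if $\Delta$ is conditionally negative semi-definite. Necessity holds because cumulant functions are convex, by H\"older's inequality. The law is \emph{non-degenerate} if $\Delta$ is conditionally negative definite.

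\subsection{The Markov property}

Let $A_u=(A_{uv},v\in V)$ have the law of $x/x_u$ under the restriction of $\mu$ to $\{x_u>1\}$. We call $\mu$ \emph{Markov} on the block graph $\G$ if, for every $u$ and jointly in $v$,
\begin{equation}\label{eq:walk}
A_{uv}\overset{d}{=}\prod_{e\in(u\rightsquigarrow v)}Z_e.
\end{equation}
Here $(u\rightsquigarrow v)$ is the shortest path. For each clique $C$, with $s=g_C(u)$, the vector $(Z_{sc},c\in C\setminus s)$ is distributed as $(A_{sc},c\in C\setminus s)$, and these vectors are independent. This is the form that \citet[Theorem~3.5 and Corollary~3.9]{asenova2023} obtain for the tail of a Markov random field on $\G$.

For $F\in\F_V$ and $c\in V$, write $F^c(x)=F(x+(1-|x|)e_c)$ for $x\ge0$ with $x_c=0$ and $|x|\le1$. We say that $F$ \emph{splits at $c$} along a partition $P$ of $V\setminus c$ if
\[
F^c(x)=\sum_{B\in P}F^c(x_B)\qquad\text{for all such }x.
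\]
This property passes to coarser partitions and to faces of $D_V$ containing $e_c$. If it holds for two partitions, it holds for their common refinement, so there is a finest one. It implies
\begin{equation}\label{eq:path}
d_{vw}=d_{vc}+d_{cw}\qquad\text{for $v,w$ in different parts of $P$.}
\end{equation}
For $F(z)=-z^\top\Delta z$, splitting is equivalent to \eqref{eq:path}, because then
\[
F^c(x)=-2\sum_vx_vd_{cv}+\sum_{v,w}x_vx_w(d_{cv}+d_{cw}-d_{vw}).
\]
Finally, put $\pi_Cz=\sum_vz_ve_{g_C(v)}\in D_C$. We say that $F$ \emph{factorizes} over $\G$ if $F(z)=\sum_CF(\pi_Cz)$ for all $z\in D_V$, the sum being over the cliques.

\begin{lem}\label{lem:basic}
Let $\G$ be a block graph on $V$.
\begin{enumerate}
\item[(a)] A tail law is determined by its cumulant function.
\item[(b)] A tail law $\mu$ is Markov on $\G$ if and only if $K_\mu$ factorizes over $\G$.
\item[(c)] A function in $\F_V$ factorizes over $\G$ if and only if it splits at every node along the branches at that node.
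\item[(d)] If $F\in\F_V$ factorizes over $\G$ and its restriction to $D_C$ is a cumulant function for every clique $C$, then $F$ is a cumulant function.
\end{enumerate}
\end{lem}

\section{Latent models with a common tail}\label{sec:main}

Fix a tail law $\lambda$ on $U$ without twins, and write $K=K_\lambda$. We first find the latent variables that are possible one at a time, and then ask which of them are possible together.

\subsection{Set-up}

\begin{definition}[Explanation]
An explanation of $\lambda$ is a pair $(\G,\mu)$, where $\G$ is an admissible block graph and $\mu$ is a tail law without twins that is Markov on $\G$ and satisfies $\mu_U=\lambda$.
\end{definition}

Both restrictions remove known ambiguities. Latent nodes of clique degree one or two need not be identifiable even on a given graph, and twins are copies of one variable.

\begin{example}\label{ex:four}
Let $\lambda$ be H\"usler--Reiss on $U=\{1,2,3,4\}$, with $d_{12}=d_{34}=2$ and the other four parameters equal to $2+m$, where $m>-1/2$. Both weighted graphs below have these path sums.
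\begin{center}
\begin{tikzpicture}[o/.style={circle,draw,inner sep=2pt},l/.style={circle,draw,fill=gray!25,inner sep=2pt},font=\small]
\node[o](1)at(0,.8){1};\node[o](2)at(0,-.8){2};\node[l](a)at(1.3,0){$a$};
\node[o](3)at(3.3,.8){3};\node[o](4)at(3.3,-.8){4};
\draw(1)--node[above]{1}(a);\draw(2)--node[below]{1}(a);
\draw(a)--node[above,sloped]{$1+m$}(3);\draw(a)--node[below,sloped]{$1+m$}(4);\draw(3)--node[right]{2}(4);
\node[o](5)at(6,.8){1};\node[o](6)at(6,-.8){2};\node[l](b)at(8,0){$b$};
\node[o](7)at(9.3,.8){3};\node[o](8)at(9.3,-.8){4};
\draw(7)--node[above]{1}(b);\draw(8)--node[below]{1}(b);
\draw(5)--node[above,sloped]{$1+m$}(b);\draw(6)--node[below,sloped]{$1+m$}(b);\draw(5)--node[left]{2}(6);
\end{tikzpicture}
\end{center}
The triangles carry non-degenerate laws since $2\sqrt{1+m}>\sqrt2$, so we have two explanations. If $m>0$, both are margins of a latent tree in which $a$ and $b$ are joined by an edge of weight $m$. If $m<0$, that edge would need a negative variance, as in a Heywood case of factor analysis. Theorem~\ref{thm:main} will show that no explanation then contains both $a$ and $b$.\hfill$\diamondsuit$
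\end{example}

\begin{definition}[Hub]
Let $o\notin U$. A hub of $\lambda$ is a tail law $h$ on $U\cup o$ with $h_U=\lambda$ such that the finest partition $P_h$ along which $K_h$ splits at $o$ has at least three parts. The hub is latent if $o$ has no twin. The set of latent hubs is denoted by $H$.
\end{definition}

We also use $h$ as the name of the extra node of the hub $h$, so that $K_h$ is a function on $D_{U\cup h}$. For $u\in U$, let $P_u$ be the finest partition along which $K$ splits at $u$.

\begin{prop}[Position of the hubs]\label{prop:tree}
We have $|H|\le|U|-2$. There is a tree $T$ whose node set contains $U\cup H$ such that
\begin{enumerate}
\item[(T1)] every node outside $U$ has degree at least three;
\item[(T2)] for every $c\in U\cup H$, the branches of $T$ at $c$, intersected with $U$, are the parts of $P_c$.
\end{enumerate}
\end{prop}

We take $T$ to be the tree built in the proof, which involves no choices. For $S\subseteq H$, cut $T$ at the nodes of $U\cup S$. This gives subtrees, called \emph{pieces}, whose leaves lie in $U\cup S$ and whose other nodes do not. Replace each piece by the complete graph on its leaves. The result is a block graph $\G_S$ on $U\cup S$. Its branches are those of $T$ intersected with $U\cup S$, so it is admissible. To pass from $\G_S$ to $\G_{S\setminus h}$, delete $h$ and merge the cliques that contained it.

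\subsection{Main result}

A \emph{simplicial complex} on a finite set is a family of subsets that contains the empty set and all singletons and is closed under taking subsets. Its members are \emph{faces}. It is \emph{full} if every subset is a face.

\begin{thm}[Classification]\label{thm:main}
There is a unique $K^*\in\F_{U\cup H}$ that factorizes over $\G_H$, equals $K$ on $D_U$, and equals $K_h$ on $D_{U\cup h}$ for every $h\in H$. Let $\LC(\lambda)$ be the family of sets $S\subseteq H$ such that the restriction of $K^*$ to $D_{U\cup S}$ is the cumulant function of a tail law, denoted by $\mu^S$.
\begin{enumerate}
\item[(i)] $\LC(\lambda)$ is a simplicial complex on $H$. A set $S$ is a face if and only if $K^*$ restricts to a cumulant function on every clique of $\G_S$.
\item[(ii)] For every face $S$, the pair $(\G_S,\mu^S)$ is an explanation of $\lambda$.
\item[(iii)] For every explanation $(\G,\mu)$, the map $v\mapsto\mu_{U\cup v}$ is a bijection from its latent nodes onto a face $S$. After this relabelling, $\mu=\mu^S$ and $\G$ contains every edge of $\G_S$.
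\end{enumerate}
\end{thm}

Up to labels and superfluous edges, explanations and faces are thus the same thing. Two explanations agree on the joint law of all the variables they share. A richest explanation exists exactly when $\LC(\lambda)$ is full.

\begin{cor}\label{cor:tree}
Two explanations of $\lambda$ with the same graph are equal. If $\lambda$ has an explanation whose graph is a tree, then this tree is $\G_H$ and $\LC(\lambda)$ is full.
\end{cor}

\begin{example}
In Example~\ref{ex:four} with $m\ne0$, the hubs $a$ and $b$ differ, so $H=\{a,b\}$ by the bound $|H|\le2$. For $K^*$, equation \eqref{eq:path} gives $d_{ab}=m$. The complex is an edge if $m>0$ and a pair of isolated vertices if $m<0$.\hfill$\diamondsuit$
\end{example}

\subsection{Which complexes occur}

Theorem~\ref{thm:main} imposes one restriction on the family of explanations: it is closed under omitting latent nodes. There is no other restriction on the complex.

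\begin{thm}[Every complex occurs]\label{thm:univ}
For every simplicial complex $\LC$ on $n\ge2$ vertices there is a tail law $\lambda$ on $2n$ nodes such that $\LC(\lambda)$ is isomorphic to $\LC$. It can be chosen so that $\lambda$ and all the laws $\mu^S$ are equivalent to Lebesgue measure on the open orthant. If $\LC$ consists of all proper subsets of its vertex set, then fewer than $2n$ observed nodes do not suffice.
\end{thm}

In the proof, the latent variables receive a signed density with one rapidly oscillating term for each minimal non-face. Omitting a latent variable smooths the density in one direction and damps every term that involves this variable.

\begin{rmk}
Data from the bulk of the distribution need not resolve the ambiguity. Let $(\G,\mu)$ be an explanation concentrated on the open orthant, fix $u\in U$, and let $X$ have law $\mu$ restricted to $\{x_u>1\}$. By \eqref{eq:walk}, $X$ is generated clique by clique from a Pareto variable $X_u$, so it is a Markov random field on $\G$. Given $X_s=t$, the vector $X/t$ is distributed as $A_s$ given $A_{su}>1/t$, and so it converges in law to $A_s$. Also $t\P(X_s>t)\to1$. Hence $X$ meets the assumptions of \citet{asenova2023} and has tail law $\mu$. Yet the law of $X_U$ is $\lambda$ restricted to $\{x_u>1\}$, whichever explanation was used.
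\end{rmk}

\section{H\"usler--Reiss tails}\label{sec:hr}

In this section $\lambda$ is a non-degenerate H\"usler--Reiss law with parameter matrix $\Delta$. Its explanations are not assumed to be H\"usler--Reiss.

\subsection{Semi-definite submatrices}

For a symmetric matrix $Q$ with non-negative diagonal, let $\LC_+(Q)$ be the simplicial complex of index sets $S$ for which the principal submatrix $Q_S$ is positive semi-definite.

\begin{thm}\label{thm:hr}
Every explanation of $\lambda$ has a H\"usler--Reiss law, possibly degenerate, and $\LC(\lambda)=\LC_+(Q)$ for some matrix $Q$. Conversely, for every symmetric $n\times n$ matrix $Q$ with non-negative diagonal, $n\ge2$, there is a non-degenerate H\"usler--Reiss law $\lambda$ on $2n+2$ nodes such that $\LC(\lambda)$ is isomorphic to $\LC_+(Q)$.
\end{thm}

The matrix $Q$ is a Schur complement. It would be the conditional covariance matrix of the latent variables given the observed ones, on a logarithmic scale, if all of them fitted into one explanation.

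\begin{rmk}
Most complexes in Theorem~\ref{thm:univ} are out of reach of this family. By \citet{warren1968} and \citet{pollack1993}, $m$ polynomials of degree at most $r$ in $k\le m$ variables have at most $(Crm/k)^k$ sign patterns, with $C$ an absolute constant. The signs of the principal minors determine $\LC_+(Q)$, so there are $2^{O(n^3)}$ such complexes on $n$ vertices; compare \citet{boege2024}. For $n\ge4$, the number of all complexes is at least $2^{\binom{n}{\lfloor n/2\rfloor}}$.
\end{rmk}

\subsection{Sparsest explanations}

A H\"usler--Reiss model on a block graph has one parameter per edge. It is natural to choose among explanations by minimizing the number of edges. This rule neither restores uniqueness nor is easy to apply.

\begin{cor}\label{cor:hard}
\begin{enumerate}
\item[(a)] For every $n\ge2$, some non-degenerate H\"usler--Reiss law on $2n+2$ nodes has $\binom{n}{\lfloor n/2\rfloor}$ explanations with the minimal number of edges, up to relabelling of latent nodes.
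\item[(b)] Given a rational, conditionally negative definite $\Delta$ and an integer $k$, it is NP-complete to decide whether $\lambda$ has an explanation with at most $k$ edges. The same holds for the existence of an explanation with at least $k$ latent nodes.
\end{enumerate}
\end{cor}

\subsection{Generic parameters on a given graph}

Now start from an admissible block graph $\G$. Give each clique a conditionally negative definite parameter matrix, so that the edge parameters range over an open subset $\Theta$ of a Euclidean space. Their path sums form a conditionally negative definite matrix \citep[Proposition~4.2]{asenova2023}. For $\theta\in\Theta$, let $\lambda_\theta$ be the observed margin of the resulting H\"usler--Reiss law.

\begin{prop}[Triangle criterion]\label{prop:generic}
\begin{enumerate}
\item[(a)] Suppose that no clique of size three contains a latent node. Then $\LC(\lambda_\theta)$ is full for all $\theta$ outside finitely many hyperplanes. If there is no clique of size three at all, then moreover $\G=\G_H$ for these $\theta$.
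\item[(b)] Suppose that a latent node $a$ lies in a clique of size three. Then for all $\theta$ in a non-empty open set there is a latent hub $h$ with $\{a,h\}\notin\LC(\lambda_\theta)$.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{sec:concl}

Under the three-clique criterion, the observed tail identifies each possible latent variable and its position, even if the graph is unknown. It need not single out one richest model. The possible latent variables can exclude each other in any pattern, which cannot happen when the tail comes from a tree. An analysis with an unknown block graph may therefore have to report several models.

Our results concern an exactly known tail, and the estimation of $\LC(\lambda)$ from data remains open. So does a combinatorial description of the complexes $\LC_+(Q)$. We have also assumed that all variables can be large together. Some such assumption is needed, since asymptotically independent variables are compatible with every block graph, but pairwise asymptotic dependence might be enough.

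\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Since $\E[f(A_u)]=\E[W_uf(W/W_u);W_u>0]$, we have
\begin{equation}\label{eq:mom}
\exp K_\mu(z)=\E\Big[\prod_{v\ne u}A_{uv}^{z_v}\Big],\qquad z\in D_V,\ z_u>0.
\end{equation}
These moments determine the law of $A_u$. Indeed, for $J\subseteq V\setminus u$, let $\Omega_J$ be the event that $A_u$ has support $J\cup u$. If $z$ has support $J\cup u$, only the events $\Omega_{J'}$ with $J'\supseteq J$ contribute to \eqref{eq:mom}. By downward induction on $J$, the contributions with $J'\ne J$ are known. What remains is the Laplace transform, on an open set, of the law of $(\ln A_{uv},v\in J)$ on $\Omega_J$. Finally, $\mu$ equals $\int_0^\infty\P(rA_u\in\cdot)r^{-2}\diff r$ on $\{x_u>0\}$.

(b) Let $z_u>0$, and let $\tilde A_{uv}$ be the right-hand side of \eqref{eq:walk}. With $s=g_C(u)$,
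\[
\prod_{v\ne u}\tilde A_{uv}^{z_v}=\prod_C\prod_{c\in C\setminus s}Z_{sc}^{(\pi_Cz)_c},\qquad(\pi_Cz)_s\ge z_u>0.
\]
By \eqref{eq:mom}, the expectation is $\exp\sum_CK_\mu(\pi_Cz)$. So factorization means that $A_u$ and $\tilde A_u$ have the same moments \eqref{eq:mom} for every $u$. By the argument in (a), this is equivalent to \eqref{eq:walk}.

(c) Suppose $F$ factorizes. Fix $c$ and $z$, and put $z^B=z_B+(1-|z_B|)e_c$ for each branch $B$ at $c$. A clique $C$ lies in $B\cup c$ for exactly one $B$. For this branch $\pi_Cz^B=\pi_Cz$, and for the others $\pi_Cz^B$ is a vertex. Hence $F(z)=\sum_BF(z^B)$. For the converse, split $F$ at a node with at least two branches and apply induction on the number of cliques to the subgraphs on the sets $B\cup c$.

(d) Take independent generators $W^C$ for the cliques. Then $W_v=\prod_CW^C_{g_C(v)}$ is a generator with cumulant function $\sum_CF(\pi_Cz)=F(z)$.\qed

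\section{Proofs for Section~\ref{sec:main}}\label{app:main}

For a hub $h$, write $k_h(x)=K_h(x+(1-|x|)e_h)$. Thus $k_h$ is additive over the parts of $P_h$, and $k_h=K$ on $D_U$.

\subsection{Proof of Proposition~\ref{prop:tree}}

\begin{lem}\label{lem:kot}
Let $J$ be a finite set and $o\notin J$. If two functions in $\F_{J\cup o}$ agree on $D_J$ and split at $o$ along a common partition with at least three parts, then they are equal.
\end{lem}

\begin{proof}
Let $F$ be their difference, so that $F^o(x)=0$ if $|x|=1$. Put $f_u(t)=F^o(te_u)$. For $u,v,w$ in three different parts and $s,t\ge0$ with $s+t\le1$,
\[
f_u(s)+f_v(t)+f_w(1-s-t)=0.
\]
Setting $s$ or $t$ to zero gives $f_u(t)=f_v(t)=-f_w(1-t)$. Hence $f_u(s)+f_u(t)=f_u(s+t)$. A bounded additive function is linear, and $f_u(1)=0$, so $f_u=0$ for all $u$. If $x$ is supported in one part and $w$ lies in another, then $F^o(x)=-f_w(1-|x|)=0$. By splitting, $F=0$.
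\end{proof}

\begin{lem}\label{lem:cover}
If $h$ and $h'$ are distinct hubs, latent or not, then $p\cup q=U$ for some $p\in P_h$ and $q\in P_{h'}$.
\end{lem}

\begin{proof}
Say that $J\subseteq U$ \emph{cuts} $p$ if $p$ meets both $J$ and $U\setminus J$. We claim that
\begin{equation}\label{eq:cut}
\text{if a union $J$ of parts of $P_{h'}$ cuts $p\in P_h$, then $J\subseteq p$ or $U\setminus J\subseteq p$.}
\end{equation}
Otherwise there are $a\in J\setminus p$ and $b\in U\setminus(J\cup p)$. We may take them in different parts of $P_h$: if they share a part, replace one of them by a node outside that part and outside $p$. Let $x,y\ge0$ be supported in $p\cap J$ and $p\setminus J$, respectively, with $s=1-|x|-|y|\ge0$. Since $K(z)=k_{h'}(z_J)+k_{h'}(z_{U\setminus J})$ on $D_U$,
\[
K(x+se_a+y)+K\big((|x|+s)e_a+|y|e_b\big)=K(x+se_a+|y|e_b)+K\big((|x|+s)e_a+y\big).
\]
Expand the four terms by the additivity of $k_h$. Everything involving $a$ or $b$ cancels, leaving $k_h(x+y)=k_h(x)+k_h(y)$. This contradicts the fact that $P_h$ is finest, and proves \eqref{eq:cut}.

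Now suppose that $p\cup q\ne U$ for all $p\in P_h$ and $q\in P_{h'}$. By \eqref{eq:cut}, a part of $P_{h'}$ that cuts $p$ is contained in $p$. Suppose $q$ cuts $p$, and choose $q'\in P_{h'}$ not contained in $p$. Then $q'$ does not cut $p$ and does not contain it, so it is disjoint from $p$. Hence $q\cup q'$ cuts $p$ and is not contained in $p$. By \eqref{eq:cut} its complement lies in $p$, which gives $p\cup q'=U$, a contradiction. So no part of $P_{h'}$ cuts a part of $P_h$. By symmetry $P_h=P_{h'}$, and then $h=h'$ by Lemma~\ref{lem:kot}.
\end{proof}

\step{The tree.}
Two bipartitions of $U$ are \emph{compatible} if a side of one is disjoint from a side of the other. We use the theorem of \citet{buneman1971}; see \citet[Theorem~3.1.4]{semple2003}. It states that for any pairwise compatible family containing all the bipartitions $u\,|\,U\setminus u$, there is a unique tree with leaf set $U$ and no node of degree two whose edges induce exactly these bipartitions, each once.

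Take the family formed by all $u\,|\,U\setminus u$ and all $p\,|\,U\setminus p$, where $p\in P_h$ and $h$ is any hub. Bipartitions from the same hub are compatible. For distinct hubs $h,h'$, let $p,q$ be as in Lemma~\ref{lem:cover}. Every bipartition from $h$ has a side in $U\setminus p$, and every one from $h'$ has a side in $U\setminus q\subseteq p$. So the family is compatible, and each of its members has a side contained in a single part of $P_h$. Let $T'$ be its tree.

Fix a hub $h$. For $p\in P_h$, delete the edge inducing $p\,|\,U\setminus p$, and let $T_p$ be the component containing $p$. Two such components are nested, cover $T'$, or are disjoint, and their leaves exclude the first two cases. As there are at least three of them, the remaining nodes form a non-empty subtree. An edge of this subtree would induce a bipartition with at least two parts of $P_h$ on each side, which is impossible. So the subtree is a single node, whose branches induce $P_h$. Call this node $h$. By Lemma~\ref{lem:kot}, distinct hubs give distinct nodes. Since $T'$ has at most $|U|-2$ interior nodes, $|H|\le|U|-2$.

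\step{Hubs that are not latent.}
Such a hub arises by duplicating a node $u\in U$, which is unique as $\lambda$ has no twins. The finest partition for the duplicate consists of $\{u\}$ and the parts of $P_u$. So the duplicate is a hub exactly when $P_u$ has at least two parts, and its node is then adjacent to the leaf $u$. Contract each such edge and call the resulting node $u$. This gives a tree $T$ satisfying (T1) and (T2).\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tree}}

Let $C$ be a clique of an admissible block graph. A \emph{proxy} for $c\in C$ is an observed node $u(c)$ with gate $c$ in $C$, where we take $u(c)=c$ if $c$ is observed.

\begin{lem}\label{lem:proxy}
If $F\in\F_V$ factorizes over an admissible block graph, then for every clique $C$,
\begin{equation}\label{eq:proxy}
F(y)=F\Big(\sum_{c\in C}y_ce_{u(c)}\Big)-\sum_{c\in C\setminus U}F^c(y_ce_{u(c)}),\qquad y\in D_C.
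\end{equation}
Hence $F$ is determined by the graph and by its restrictions to $D_U$ and to the faces $D_{U\cup c}$.
\end{lem}

\begin{proof}
Move the mass $y_c$ from $c$ to $u(c)$, for one latent $c$ at a time. At each step, all other mass lies in the branch at $c$ that contains $C\setminus c$, and $u(c)$ lies in another branch. By splitting at $c$, the step adds $F^c(y_ce_{u(c)})$ to the value of $F$.
\end{proof}

\step{Construction of $K^*$.}
Uniqueness follows from Lemma~\ref{lem:proxy}. For existence, let $S\subseteq H$, and for each clique $C$ of $\G_S$ define $\kappa_C\in\F_C$ by
\[
\kappa_C(y)=K\Big(\sum_{c\in C}y_ce_{u(c)}\Big)-\sum_{c\in C\cap H}k_c(y_ce_{u(c)}).
\]
If $h\in C\cap H$, then by (T2) no other proxy shares a part of $P_h$ with $u(h)$. Therefore
\begin{equation}\label{eq:kappa}
\kappa_C(y)=k_h\Big(\sum_{c\in C\setminus h}y_ce_{u(c)}\Big)-\sum_{c\in(C\cap H)\setminus h}k_c(y_ce_{u(c)}).
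\end{equation}
This does not involve $u(h)$, so $\kappa_C$ does not depend on the choice of proxies. Put $K^*_S(z)=\sum_C\kappa_C(\pi_Cz)$. This function equals $\kappa_C$ on $D_C$, and so it factorizes over $\G_S$.

We show that $K^*_S$ restricts to $K^*_{S\setminus h}$ for $h\in S$. Let $C_1,\dots,C_r$ be the cliques of $\G_S$ containing $h$, and let $C'$ be the clique of $\G_{S\setminus h}$ into which they merge. Let $z_h=0$ and $y=\pi_{C'}z$. Then $(\pi_{C_i}z)_c=y_c$ for $c\in C_i\setminus h$, and the proxies of $C_1\setminus h,\dots,C_r\setminus h$ lie in $r$ different parts of $P_h$. Summing \eqref{eq:kappa} over $i$ and using the additivity of $k_h$ gives $\sum_i\kappa_{C_i}(\pi_{C_i}z)=\kappa_{C'}(y)$. The other cliques contribute equally to both functions.

Thus $K^*=K^*_H$ restricts to $K^*_S$ for every $S$. By (T2) and Lemma~\ref{lem:basic}(c), $K$ factorizes over $\G_\varnothing$, so $K^*_\varnothing=K$. The functions $K^*_{\{h\}}$ and $K_h$ both extend $K$ and split at $h$ along $P_h$. They are equal by Lemma~\ref{lem:kot}.

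\step{Parts (i) and (ii).}
The empty set and the singletons are faces by the last paragraph, and subsets of faces are faces by taking margins. The clique criterion is Lemma~\ref{lem:basic}(d). For a face $S$, the law $\mu^S$ is Markov on $\G_S$ by Lemma~\ref{lem:basic}(b). No observed node has a twin in $\mu^S$, since $\lambda$ has no twins and the hubs in $S$ are latent. Two nodes of $S$ are not twins, since they would be the same hub.

\step{Part (iii): the latent nodes.}
Let $(\G,\mu)$ be an explanation on $V$. For latent $v$, the function $K_\mu$ splits at $v$ along at least three branches, each meeting $U$. So $\mu_{U\cup v}$ is a hub, and it is latent since $\mu$ has no twins. For another latent node $w$, choose $u\in U$ separated from $w$ by $v$. By \eqref{eq:path}, $d_{uw}=d_{uv}+d_{vw}>d_{uv}$, so $v$ and $w$ give different hubs. We may therefore write $V=U\cup S$ with $S\subseteq H$.

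\step{Part (iii): the graph.}
Let $B$ be a branch of $\G$ at a node $c$. Since $P_c$ is finest, $B\cap U$ is a union of parts of $P_c$. We claim that each $v\in B$ lies in a branch of $T$ at $c$ whose observed nodes belong to $B$. For observed $v$, this is (T2). If $v$ is latent, two branches of $\G$ at $v$ avoid $c$ and hence lie in $B$. Choose an observed node in each, say $u$ and $u'$. They lie in different parts of $P_v$, so $v$ is on the path from $u$ to $u'$ in $T$. After deleting $c$ from $T$, the node $v$ is still connected to $u$ or to $u'$, and the claim follows.

So whenever $c$ separates two nodes in $\G$, it separates them in $T$ and in $\G_S$. In particular, $\G$ contains every edge of $\G_S$.

\step{Part (iii): the law.}
By the preceding step, each branch of $\G$ is a union of branches of $\G_S$. Hence $K^*_S$ factorizes over $\G$, by Lemma~\ref{lem:basic}(c). So does $K_\mu$, and the two functions agree on $D_U$ and on every $D_{U\cup c}$. By Lemma~\ref{lem:proxy} they are equal. Thus $S$ is a face and $\mu=\mu^S$.

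\step{The corollary.}
The first statement follows from Lemmas~\ref{lem:kot} and~\ref{lem:proxy}. If $\G$ in (iii) is a tree, then $\G=\G_S$ because $\G_S$ is connected. A hub in $H\setminus S$ would lie in a piece with at least three leaves, and $\G_S$ would contain a triangle. So $S=H$.\qed

\subsection{Proof of Theorem~\ref{thm:univ}}

We first give a way of checking that a construction has no unintended hubs. It uses the four-point identity
\begin{equation}\label{eq:four}
d_{ab}+d_{a'b'}=d_{ab'}+d_{a'b}.
\end{equation}
Call a set $O\subseteq U$ \emph{rigid} if $|O|=2$, or $|O|=3$ and $d$ violates a triangle inequality on $O$, or $|O|\ge4$ and \eqref{eq:four} fails for all distinct $a,a',b,b'\in O$.

\begin{lem}\label{lem:rigid}
A rigid set meets at most two parts of $P_h$, for every hub $h$.
\end{lem}

\begin{proof}
Suppose $O$ meets at least three parts. If $|O|=3$, then \eqref{eq:path} and $d_{hu}\ge0$ give all triangle inequalities. If $|O|\ge4$, some union of parts contains two nodes $a,a'\in O$ and misses two nodes $b,b'\in O$: take a part containing two nodes of $O$ if there is one, and otherwise any two parts that meet $O$. Then \eqref{eq:path} gives \eqref{eq:four}.
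\end{proof}

\begin{lem}\label{lem:central}
Let $\G$ be a block graph on $V$ consisting of a clique $\{c_1,\dots,c_m\}$, $m\ge2$, and two observed leaves attached to each latent $c_i$. Let $b_i$ be one of these leaves if $c_i$ is latent, and $b_i=c_i$ otherwise. Let $F\in\F_V$ factorize over $\G$, with $d_{vw}>0$ for $v\ne w$ and with $\{b_1,\dots,b_m\}$ rigid. Suppose that $F$ restricts to $K_\lambda$ on $D_U$, and to a cumulant function on $D_{U\cup c}$ for every latent $c$. Then $H=V\setminus U$, $\G_H=\G$ and $K^*=F$.
\end{lem}

\begin{proof}
Each latent $c_i$ defines a latent hub in which its two leaves are singleton parts. These hubs are distinct, since $d_{c_jb_i}=d_{c_jc_i}+d_{c_ib_i}>d_{c_ib_i}$ for $j\ne i$.

Let $h$ be any hub, latent or not, and let $c_j\ne h$ be latent. By Lemma~\ref{lem:cover}, $p\cup q=U$ for some $p\in P_h$ and $q\in P_{c_j}$. As $U\setminus p$ has at least two elements, $q$ is not a singleton. So both leaves of $c_j$ lie in the same part $p$ of $P_h$.

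If $h$ were none of the latent $c_j$, every part of $P_h$ would therefore contain some $b_j$, contrary to Lemma~\ref{lem:rigid}. If $h=c_i$, all parts but one contain some $b_j$, so $P_h$ has exactly three parts. By (T1) and (T2), all observed nodes are then leaves of $T$, and the branches at a latent $c_i$ are its two leaves and the rest. Hence $\G_H=\G$, and $K^*=F$ by uniqueness.
\end{proof}

\step{The construction.}
Let $\LC$ be a complex on $\{1,\dots,n\}$, and let $\mathcal N$ be its set of minimal non-faces. Each $N\in\mathcal N$ has at least two elements, so we can choose $t_N\in\mathbb R^n$ with support $N$ and coordinate sum zero. Let $\G$ have the central clique $\{h_1,\dots,h_n\}$ of latent nodes, with observed leaves $u_i,u_i'$ attached to $h_i$. We identify $h_i$ with $i$.

Take independent standard normal variables $\zeta,\eta_i,\varepsilon_i,\varepsilon_i'$, and for $\omega>0$ put
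\[
Y_i=\eta_i+\sqrt3\,i\,\zeta,\qquad \xi_{h_i}=Y_i,\quad \xi_{u_i}=Y_i+\varepsilon_i,\quad\xi_{u'_i}=Y_i+\varepsilon'_i,
\]
\[
\rho=1+4\sum_{N\in\mathcal N}\cos(\omega\,t_N^\top Y).
\]
The vector $\xi$ has a non-singular covariance matrix. Let $R$ be the covariance matrix of $Y$, and put $\gamma(y)=\exp(y^\top Ry/2)$ for $y\in\mathbb C^n$. Then
\[
L(y):=\E[\rho\,e^{y^\top Y}]=\gamma(y)+2\sum_{N\in\mathcal N}\big\{\gamma(y+\im\omega t_N)+\gamma(y-\im\omega t_N)\big\}.
\]
For real $x,w$ we have $|\gamma(x+\im w)|=\gamma(x)\exp(-w^\top Rw/2)$. The vectors $t_N$ are non-zero and have different supports. So, as $\omega\to\infty$, uniformly for $x$ in the simplex,
\begin{equation}\label{eq:limits}
L(x)\to\gamma(x),\qquad L(x+\im\omega t_N)\to2\gamma(x)\quad(N\in\mathcal N).
\end{equation}
For large $\omega$ we can therefore define $F\in\F_V$ by
\[
F(z)=\ln\E[\rho\,e^{z^\top\xi}]-\sum_vz_v\ln\beta_v,\qquad\beta_v=\E[\rho\,e^{\xi_v}]>0.
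\]
Indeed, with $y_i=z_{h_i}+z_{u_i}+z_{u_i'}$, integrating out the $\varepsilon_i$ and $\varepsilon_i'$ gives
\[
F(z)=\ln L(y)-\sum_iy_i\ln L(e_i)+\frac12\sum_{u\in U}(z_u^2-z_u).
\]
This formula also shows that $F$ factorizes over $\G$. We now verify finitely many properties, each valid for all large $\omega$.

\step{Faces give cumulant functions.}
Let $S\in\LC$ and $\rho_S=\E[\rho\mid\xi_v,v\in U\cup S]$. No $N\in\mathcal N$ is contained in $S$. Given the conditioning variables, $t_N^\top Y$ is therefore normal with a constant variance $\tau_{N,S}^2>0$, and
\[
|\rho_S-1|\le4\sum_{N\in\mathcal N}\exp(-\omega^2\tau_{N,S}^2/2)\le\tfrac12 .
\]
So $W_v=\rho_Se^{\xi_v}/\beta_v$, $v\in U\cup S$, is a positive generator. Since $|z|=1$, its cumulant function is $F$ restricted to $D_{U\cup S}$. Substituting $r/\rho_S$ for $r$ shows that its tail law lies between $1/2$ and $3/2$ times $\int_0^\infty\P(r(e^{\xi_v}/\beta_v)_v\in\cdot)r^{-2}\diff r$. It is thus equivalent to Lebesgue measure on the open orthant. Let $\lambda$ be the law obtained for $S=\varnothing$.

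\step{Non-faces do not.}
It suffices to show that $F$ is not a cumulant function on $D_N$ for $N\in\mathcal N$. Otherwise some generator $W$ on $N$ satisfies
\[
\E\Big[\prod_{i\in N}W_i^{y_i};\ \min_{i\in N}W_i>0\Big]=L(y)\prod_{i\in N}L(e_i)^{-y_i}
\]
in the relative interior of $D_N$. Both sides are holomorphic on the set of $y\in\mathbb C^N$ with $\sum_iy_i=1$ and all $\operatorname{Re}y_i>0$, so they agree there. Taking absolute values gives $|L(y)|\le L(\operatorname{Re}y)$ on this set. At $y=x+\im\omega t_N$, with $x$ the barycentre of $D_N$, this contradicts \eqref{eq:limits}.

\step{There are no other hubs.}
By \eqref{eq:limits} and \eqref{eq:hr}, $4d_{vw}\to\operatorname{var}(\xi_v-\xi_w)>0$ for $v\ne w$. In particular, $4d_{u_iu_j}\to4+3(i-j)^2$ for $i\ne j$. If $n=3$, these limits are $7$, $7$ and $16$, which violate a triangle inequality. If $n\ge4$, take $(a,a',b,b')=(u_i,u_{i'},u_j,u_{j'})$ with distinct indices. Four times the difference of the two sides of \eqref{eq:four} then tends to $-6(i-i')(j-j')\ne0$. So $\{u_1,\dots,u_n\}$ is rigid for every $n\ge2$. Lemma~\ref{lem:central} gives $H=\{h_1,\dots,h_n\}$ and $K^*=F$, whence $\LC(\lambda)=\LC$.

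\step{The lower bound.}
Let $N$ be a minimal non-face of $\LC(\lambda)$, for any $\lambda$. By Theorem~\ref{thm:main}(i), $K^*$ is not a cumulant function on some clique $C$ of $\G_N$. Then $C\cap N$ is a non-face, so $N\subseteq C$. Each $h\in N$ has at least two branches that avoid $C$. All these branches are disjoint and meet $U$, so $|U|\ge2|N|$.\qed

\section{Proofs for Section~\ref{sec:hr}}\label{app:hr}

\subsection{Proof of Theorem~\ref{thm:hr}}

\step{The form of the complex.}
Let $h\in H$ and $u\in U$, and choose $v,w$ so that $u,v,w$ lie in three different parts of $P_h$. By \eqref{eq:path},
\begin{equation}\label{eq:three}
d_{hu}=\tfrac12(d_{uv}+d_{uw}-d_{vw}).
\end{equation}
On $D_{\{u,v,w,h\}}$, the function $-\sum_{a,b}d_{ab}z_az_b$ splits at $h$ along the singletons and agrees with $K$ on $D_{\{u,v,w\}}$. By Lemma~\ref{lem:kot} it equals $K_h$ there, so $k_h(te_u)=-2d_{hu}t(1-t)$. By \eqref{eq:proxy} and factorization, $K^*$ is a polynomial of degree at most two. Since it vanishes at the vertices, $K^*(z)=-z^\top\Delta^*z$ for a symmetric matrix $\Delta^*=(d_{vw})$ with zero diagonal. Hence every $\mu^S$ is H\"usler--Reiss.

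Fix $s\in U$, put $U'=U\setminus s$, and let $\Psi_{vw}=2(d_{sv}+d_{sw}-d_{vw})$. A set $S$ is a face if and only if $\Delta^*$ is conditionally negative semi-definite on $U\cup S$, that is, $\Psi$ is positive semi-definite on $U'\cup S$. The block $\Psi_{U'U'}$ is positive definite. Therefore $\LC(\lambda)=\LC_+(Q)$ for
\begin{equation}\label{eq:schur}
Q=\Psi_{HH}-\Psi_{HU'}\Psi_{U'U'}^{-1}\Psi_{U'H}.
\end{equation}

\step{Every $Q$ occurs.}
Rescale $Q$ by a positive factor so that $I-Q$ is positive definite. Put $R=(I-Q)^{-1}-I$ and $\alpha=1+4\max_{i,j}|R_{ij}|$. On a vector space with basis $\zeta,Y_i,\varepsilon_i,\varepsilon_i'$, $1\le i\le n$, define a symmetric, possibly indefinite, bilinear form by
\[
\langle\zeta,\zeta\rangle=\alpha,\qquad\langle Y_i,Y_j\rangle=R_{ij},\qquad\langle\varepsilon_i,\varepsilon_i\rangle=\langle\varepsilon'_i,\varepsilon'_i\rangle=2,
\]
all other products of basis vectors being zero. Let $\G$ have the central clique $\{c_0,\dots,c_{n+1}\}$, where $c_0$ and $c_{n+1}$ are observed and each other $c_i$ is latent with observed leaves $u_i,u_i'$. With $Y_0=Y_{n+1}=0$, put
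\[
\xi_{c_i}=Y_i+i\,\zeta,\quad\xi_{u_i}=\xi_{c_i}+\varepsilon_i,\quad\xi_{u'_i}=\xi_{c_i}+\varepsilon'_i,\qquad4d_{vw}=\langle\xi_v-\xi_w,\xi_v-\xi_w\rangle.
\]
These numbers satisfy \eqref{eq:path} at each $c_i$, so $F(z)=-\sum_{v,w}d_{vw}z_vz_w$ factorizes over $\G$. By the choice of $\alpha$, we have $d_{vw}>0$ for $v\ne w$.

With $s=c_0$ we have $\Psi_{vw}=\langle\xi_v,\xi_w\rangle$. The span of the $2n+1$ vectors $\xi_v$, $v\in U'$, has a basis consisting of three mutually orthogonal groups: $\zeta$, the vectors $\varepsilon_i-\varepsilon_i'$, and the vectors $Y_i+(\varepsilon_i+\varepsilon'_i)/2$. Their Gram matrices $\alpha$, $4I$ and $R+I$ are positive definite. So $F$ defines a non-degenerate H\"usler--Reiss law $\lambda$ on $U$. The Schur complement \eqref{eq:schur}, taken over the latent nodes of $\G$, is
\[
R-R(R+I)^{-1}R=I-(R+I)^{-1}=Q.
\]
Hence $F$ is a cumulant function on $D_{U\cup S}$ exactly when $S\in\LC_+(Q)$, and this includes all singletons.

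Finally, take $b_i$ as in Lemma~\ref{lem:central}. For distinct $i,i',j,j'$, identity \eqref{eq:four} for $b_i,b_{i'},b_j,b_{j'}$ reads
\[
\alpha(i-i')(j-j')+\langle Y_i-Y_{i'},Y_j-Y_{j'}\rangle=0,
\]
which the choice of $\alpha$ excludes. Lemma~\ref{lem:central} gives $\G_H=\G$ and $\LC(\lambda)=\LC_+(Q)$.\qed

\subsection{Proof of Corollary~\ref{cor:hard}}

In the last construction, a set $S$ of size $j$ gives a graph $\G_S$ with
\[
f(j)=\binom{2n+2-j}{2}+2j
\]
edges, and $f$ is strictly decreasing on $\{0,\dots,n\}$. By Theorem~\ref{thm:main}, the sparsest explanations are the pairs $(\G_S,\mu^S)$ with $S$ a face of maximal size.

For (a), take $Q=(\lfloor n/2\rfloor+\frac12)I-\mathbf 1\mathbf 1^\top$. Its faces are the sets with at most $\lfloor n/2\rfloor$ elements.

For (b), let $M$ be the adjacency matrix of a simple graph on $n\ge2$ nodes, not necessarily connected, and take $Q=(I+2M)/(4n)$. Then $I-Q$ is positive definite, and $\Delta$ is rational and computable in polynomial time. If $S$ is independent, $Q_S$ is positive definite. If $S$ contains an edge, $Q_S$ has a negative principal minor of order two. So for $0\le j\le n$, an independent set of size $j$ exists if and only if some explanation has at most $f(j)$ edges, and also if and only if some explanation has at least $j$ latent nodes. The independent set problem is NP-complete \citep{karp1972}.

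For membership in NP, use as certificate the graph $\G_S$ and the restriction of $\Delta^*$ to $U\cup S$. There are at most $2|U|-2$ nodes. The entries have polynomial size, by \eqref{eq:three} and by $d_{hh'}=d_{h'u}-d_{hu}$ for an observed $u$ that $h$ separates from $h'$. Admissibility, agreement with $\Delta$, the path sums, positivity off the diagonal and conditional negative semi-definiteness can all be checked in polynomial time.\qed

\subsection{Proof of Proposition~\ref{prop:generic}}

The model on $\G$ is an explanation of $\lambda_\theta$. By Theorem~\ref{thm:main}, we identify its latent nodes with a face $S$.

\step{Part (a).}
Exclude the parameters for which $d_{ab}=d_{ac}+d_{cb}$ for some edge $(a,b)$ and some third node $c$. Exclude also those for which \eqref{eq:four} holds for four distinct nodes of a clique. These are finitely many non-trivial linear equations in $\theta$; for the first kind, this is seen by giving all edges weight one.

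By the first exclusion and \eqref{eq:path}, no node separates the ends of an edge of $\G$ in $\G_S$. So $\G=\G_S$. A hub $h\in H\setminus S$ is an interior node of a piece whose leaves form a clique $C$ of $\G$, and the proxies of $C$ meet at least three parts of $P_h$. Identity \eqref{eq:four} for four proxies is equivalent to the one for the corresponding nodes of $C$, because the terms $d_{c\,u(c)}$ cancel. If $|C|\ge4$, the proxies would thus form a rigid set, contrary to Lemma~\ref{lem:rigid}. So $|C|=3$. If there is no such clique, then $H=S$ and $\G=\G_H$.

In general, $C\subseteq U$ by assumption, and by (T1) the piece is a star with centre $h$. Every clique of $\G_H$ is therefore a clique of $\G$ or a subset of some $U\cup h$. On each of these $K^*$ is a cumulant function, so $H$ is a face by Theorem~\ref{thm:main}(i).

\step{Part (b).}
Let $\{a,b,c\}$ be the clique, and put $\eta=(d_{bc}-d_{ab}-d_{ac})/2$. Choose $\theta_0\in\Theta$ with $\eta=0$, for instance with $d_{ab}=d_{ac}=1$ and $d_{bc}=2$. Consider the non-empty open set of $\theta$ near $\theta_0$ with $\eta>0$.

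Replace the triangle by a star with a new centre $h$, with weights $-\eta$, $d_{ab}+\eta$ and $d_{ac}+\eta$ on the edges to $a$, $b$ and $c$. This preserves the path sums between the old nodes. At $\theta_0$, the path sum matrix on $U\cup h$ equals the one on $U\cup a$, which is conditionally negative definite. It remains so near $\theta_0$. It satisfies \eqref{eq:path} at $h$ for three non-empty parts, and so defines a latent hub $h$ of $\lambda_\theta$.

Choose observed nodes $u,u'$ in two different branches of $\G$ at $a$ that avoid $b$ and $c$. Then $d_{hu}=d_{au}-\eta$ and $d_{hu'}=d_{au'}-\eta$, so $h\ne a$. In $T$, the node $a$ separates $u$ from $u'$, and hence separates $h$ from one of them, say $u$. Applying \eqref{eq:path} to $K^*$ gives $d_{ha}=d_{hu}-d_{au}=-\eta<0$. This is impossible for a cumulant function, so $\{a,h\}$ is not a face.\qed

\end{document}
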